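\documentclass{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\yd}{y_{\mathrm d}}

\title{\bf Parabolic optimal control with combinatorial switching constraints:\\ Global guarantees without branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an approximation scheme for parabolic optimal control problems with binary switches, subject to a bound $\sigma$ on the number of switchings, minimum dwell times, or other finite-state constraints. For $\delta,\varepsilon>0$, it computes an exactly feasible control whose suboptimality in function space is at most $\delta$ times the gap of the convex hull relaxation, plus $\varepsilon$. The running time is polynomial in $\sigma$ and $1/\varepsilon$, with a degree independent of $\delta$. In contrast, branching on pointwise values may need exponentially many nodes to close any part of this gap. For a single switch of bounded variation, we also show that local optimality is almost global: a control that cannot be improved by inserting or deleting $r$ switching points is at least as good as every control with $(1-O(\log r/r))\sigma$ switchings. The constant is absolute, and the rate is best possible up to the logarithm.
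\end{abstract}

\section{Introduction}

Few methods for optimal control with discrete switches come with a comparison to the global optimum. Relaxation and rounding \cite{SBD,HS} is asymptotically exact if the switch may be operated arbitrarily often. Under switching constraints, one can still look for the feasible control closest to a relaxed one \cite{SZ}, but this need not be the best feasible control. Switching time optimization \cite{EWA} and trust-region methods \cite{LM} aim at stationary points. Exact reformulations are known for linear or linearized objectives \cite{Buc,BHH}.

We study the effort needed to obtain global guarantees for the problem
\begin{equation}\tag{P}\label{P}
\left\{\quad
\begin{aligned}
\min\quad & J(y,u)=\tfrac12\|y-\yd\|_{L^2(Q)}^2+\tfrac\alpha2\|u-\tfrac12\|_{L^2(0,T)}^2\\
\text{s.t.}\quad & \partial_ty-\Delta y=\textstyle\sum_{l=1}^m u_l(t)\psi_l\quad\text{in }Q:=\Omega\times(0,T),\\
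& y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0,\qquad u\in D.
\end{aligned}\right.
\end{equation}
The data are a bounded Lipschitz domain $\Omega\subset\R^d$, form functions $\psi_l\in H^{-1}(\Omega)$, states $y_0\in L^2(\Omega)$ and $\yd\in L^2(Q)$, and $\alpha\ge0$. The set $D\subset BV(0,T;\{0,1\}^m)$ is nonempty, bounded in $BV$, and closed in $L^1$, so that a minimizer exists. We write $Su$ for the state and $f(u):=J(Su,u)$.

Buchheim, Gr\"utering, and Meyer describe the closed convex hull of $D$ in \cite{I}, solve the resulting relaxation in \cite{II}, and embed it into a branch-and-bound algorithm in \cite{III}. The latter is the closest earlier work. With a relative tolerance of $2\,\%$, its trees grow from about $30$ nodes for one allowed switching to about $6000$ for four. This raises the question whether a fixed relative accuracy requires an effort exponential in the number $\sigma$ of switchings.

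We show that it does not. Our main result, Theorem~\ref{thm:main}, computes $u\in D$ with
\begin{equation}\label{eq:prox}
f(u)\le f(v)+\delta\,\|Su-Sv\|_{L^2(Q)}^2+\varepsilon\qquad\forall v\in D
\end{equation}
in time $\exp(O(\log^3(1/\delta)))\cdot\operatorname{poly}(\sigma,1/\varepsilon)$. Up to $O(\varepsilon)$, this closes all but a fraction $O(\delta)$ of the root gap of \cite{III}. No constraint is relaxed, and dwell times as well as several switches are covered. Our second result, Theorem~\ref{thm:local}, shows that for one switch of bounded variation even plain local optima satisfy a global guarantee. The proofs have to resolve three difficulties:
\begin{itemize}
\item[--] The heat equation couples the switching decisions on all time scales. We cut each eigenmode on its own scale, in a way that never underestimates the objective; see Section~\ref{sec:cut}.
\item[--] The gap may be tiny for large $\sigma$, so that partial solutions must be compared with relative precision. We introduce signatures with this property in Section~\ref{sec:sig} and use them for dynamic programming in Section~\ref{sec:dp}.
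\item[--] The average of two binary controls is not binary. In Section~\ref{sec:local}, we provide a binary substitute that costs only $O(\log\sigma)$ switchings. It exists because the tracking term is the energy of a \emph{planar} network, whatever the dimension of $\Omega$.
\end{itemize}

Several tools are borrowed. Shifted dissections go back to \cite{HM,Aro} and the thinning of dynamic programs to \cite{IK}. Our decoupling is a form of Dirichlet--Neumann bracketing, and graded polynomial spaces are standard in $hp$-methods \cite{SS}. The planar network is the classical Stieltjes--Cauer ladder, obtained here by bidiagonalization \cite{GK}; see \cite{KM} for a continuous version. The idea of analyzing local search through planarity is taken from \cite{MR,CKM}. The results are theoretical: we have not optimized the constants or the degree of the polynomial, and we report no implementation.

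\section{Preliminaries}

\subsection{Solution mapping}

Write $S=L+S(0)$ with $L$ linear. Norms without subscript are $L^2$-norms, and controls are extended by zero to negative times. On binary controls, the Tikhonov term equals the constant $\alpha mT/8$.

Let $(\lambda_i,e_i)$ be orthonormal eigenpairs of the negative Dirichlet Laplacian. We put $b_i:=(\langle\psi_l,e_i\rangle)_{l=1}^m$ and use the norm $\|\psi\|_{H^{-1}}^2=\sum_i\langle\psi,e_i\rangle^2/\lambda_i$. For scalar $g\in L^2(0,T)$, let $y_\lambda[g]$ solve $y'+\lambda y=g$ with $y=0$ on $(-\infty,0]$. For vector-valued $g$ we then have $Lg=\sum_iy_{\lambda_i}[b_i^\top g]\,e_i$. Young's inequality gives
\begin{equation}\label{eq:young}
\|y_\lambda[g]\|\le\min\big\{(2\lambda)^{-1/2}\|g\|_{L^1},\ \lambda^{-1}\|g\|\big\}.
\end{equation}
Define $V:=\{\varphi\in H^1(-\infty,T)\colon\varphi(T)=0\}$ and $\|\varphi\|_\lambda^2:=\int_{-\infty}^T(\varphi'^2+\lambda^2\varphi^2)$.

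\begin{lemma}\label{lem:var}
For scalar $g$ with primitive $G(t):=\int_{-\infty}^tg$, we have
\[
\|y_\lambda[g]\|^2=\sup_{\varphi\in V,\ \|\varphi\|_\lambda\le1}\Big(\int g\varphi\Big)^2
=\min_{z\in H^1(-\infty,T)}\int_{-\infty}^T\big((G-\lambda z)^2+z'^2\big).
\]
\end{lemma}
\begin{proof}
Let $y=y_\lambda[g]$. The map $\varphi\mapsto\lambda\varphi-\varphi'$ is an isometry from $(V,\|\cdot\|_\lambda)$ onto $L^2(-\infty,T)$, and
\begin{equation}\label{eq:adj}
\int g\varphi=\int y\,(\lambda\varphi-\varphi')\qquad\forall\varphi\in V.
\end{equation}
This proves the first equality. For the second, write $z(t)=\int_{-\infty}^ty+\xi(t)$. The integrand becomes
\[
(y-\lambda\xi)^2+(y+\xi')^2=y^2+(y+\xi'-\lambda\xi)^2+2\lambda\xi\xi'.
\]
The last term integrates to $\lambda\xi(T)^2\ge0$. So the integral is at least $\|y\|^2$, with equality for the $\xi\in V$ that solves $\lambda\xi-\xi'=y$.
\end{proof}

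\subsection{Finite-state switching constraints}\label{sec:constraints}

Consider the uniform grid with $n$ cells of length $h=T/n$. A \emph{switching network} is a directed graph with layers $0,\dots,n$ in which each arc leads to the next layer and has a label in $\{0,1\}^m$. The labels along a path through all layers define a step function. Let $D_n$ be the set of these functions. We call $D$ \emph{finite-state with constant $\omega$} if, for each $n$, one can construct in time polynomial in $n$ a network such that $D_n\subseteq D$ and every $v\in D$ has $L^1$-distance at most $\omega/n$ from $D_n$.

\begin{example}
Let $D(\sigma)$ be the set of scalar binary controls with at most $\sigma$ switchings in $(0,T)$. A vertex stores the current value and the number of switchings so far, which needs $O(n^2)$ arcs. Sampling $v$ once per cell shows that $\omega=\sigma T$ is admissible. The same construction handles several switches with separate or common budgets and with pointwise restrictions such as mutual exclusion.\qed
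\end{example}

\begin{example}
Under a minimum dwell time $s$, the switching points satisfy $t_j-t_{j-1}\ge s$, so that there are at most $\sigma=\lceil T/s\rceil$ of them in $[0,T)$. A vertex stores the current value and the time since the last switching. Move $t_j$ to the first multiple of $h$ not smaller than $t_j+(j-1)h$, and discard points beyond the horizon. This preserves feasibility and shows that $\omega=\sigma^2T$ is admissible. For several switches, one takes the product network.\qed
\end{example}

Arbitrary linear constraints on the switching points are not covered. For these, already linear optimization is NP-hard after discretization \cite{Buc}.

\section{Approximation scheme}

Running times count arithmetic operations, comparisons, square roots, and exponentials of real numbers. For a grid of width $h$, the PDE data enter through the eigenvalues $\lambda_i\le1/h$, their vectors $b_i$, and the inner products of $S(0)-\yd$ with $y_{\lambda_i}[\chi_I]e_i$ for the cells $I$. We regard these numbers as given. By Weyl's law, there are $O(h^{-d/2})$ such eigenvalues. The size of the data is measured by
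\[
\kappa:=T+T^{-1}+\textstyle\sum_l\|\psi_l\|_{H^{-1}}+\|S(0)-\yd\|.
\]

\begin{theorem}\label{thm:main}
Fix $m$ and $\Omega$, and let $D$ be finite-state with constant $\omega$. For all $\delta,\varepsilon\in(0,\frac18]$, a control $u\in D$ satisfying \eqref{eq:prox} can be computed in time
\[
\exp\big(O(\log^3(1/\delta))\big)\cdot\operatorname{poly}(\omega,\kappa,1/\varepsilon),
\]
where the polynomial does not depend on $\delta$.
\end{theorem}

The proof is given in Sections~\ref{sec:dec} and~\ref{sec:dp}. We first explain what \eqref{eq:prox} means for global optimization. Let $u^*$ be a minimizer of \eqref{P} and $f^*:=f(u^*)$. Let $f_{\rm conv}$ be the minimum of $f$ over $\overline{\operatorname{conv}}(D)$, i.e., the root bound of \cite{III}.

\begin{corollary}\label{cor:main}
The control $u$ of Theorem~\ref{thm:main} has the following properties:
\begin{itemize}
\item[(i)] $f(u)-f^*\le16\,\delta\,(f^*-f_{\rm conv})+2\varepsilon$.
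\item[(ii)] It is globally $\varepsilon$-optimal for the desired state $\tilde y_{\mathrm d}:=\yd+\frac{2\delta}{1+2\delta}(Su-\yd)$.
\item[(iii)] If the growth condition $f(v)\ge f^*+2\delta\|Sv-Su^*\|^2$ holds for all $v\in D$, then $f(u)\le f^*+2\varepsilon$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $\bar u$ minimize the tracking term over $\overline{\operatorname{conv}}(D)$. Its Tikhonov term is at most $\alpha mT/8$, so the variational inequality for $\bar u$ yields
\[
f(v)-f_{\rm conv}\ge f(v)-f(\bar u)\ge\tfrac12\|Sv-S\bar u\|^2\qquad\forall v\in D.
\]
Hence $\|Su-Su^*\|^2\le4(f(u)-f^*)+8(f^*-f_{\rm conv})$. Inserting this into \eqref{eq:prox} with $v=u^*$ proves (i). Assertion (ii) holds since $\frac12\|Sv-\yd\|^2+\delta\|Sv-Su\|^2$ and $(\frac12+\delta)\|Sv-\tilde y_{\mathrm d}\|^2$ differ by a constant. In (iii), inequality \eqref{eq:prox} gives $f(u)-f^*\le\frac12(f(u)-f^*)+\varepsilon$.
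\end{proof}

In particular, $f(u)-16\delta(f(u)-f_{\rm conv})-2\varepsilon$ is a dual bound in function space. Branching on pointwise values cannot match this, regardless of the branching rule.

\begin{example}
Let $m=1$, $\psi_1\ne0$, $D=D(\sigma)$, and $\yd=S(\frac12)$. Then $f_{\rm conv}=0<f^*$, as $L$ is injective. A node in \cite{III} imposes fixings $u(\tau_j)\in\{0,1\}$, and its bound is the minimum of $f$ over the closed convex hull of the remaining controls. If there are at most $\sigma/2$ fixings, both constant controls can be made feasible by changes on arbitrarily short intervals. The hull then contains $\frac12$, and the bound is zero. Thus all $2^{\lfloor\sigma/2\rfloor}$ nodes of depth $\lfloor\sigma/2\rfloor$ must be created before any part of the root gap is closed.\qed
\end{example}

\section{Decoupling in time}\label{sec:dec}

Fix $n\ge2$ and $h=T/n$. Let $L_h$ arise from $L$ by omitting all modes with $\lambda_i>1/h$. In this section, $i$ runs over the remaining modes and $g$ is a step function on the grid.

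We call $\phi$ \emph{$\lambda$-harmonic} on an interval $I$ if $\phi''=\lambda^2\phi$ there. With an absolute constant $c_0\ge1$, such functions satisfy
\begin{equation}\label{eq:inv}
|I|\,\sup_I\phi^2\le c_0\int_I\phi^2\qquad\text{if }\lambda|I|\le1.
\end{equation}
Indeed, we may scale to $I=(0,1)$. The Gram matrix of $\cosh(\lambda t)$ and $\sinh(\lambda t)/\lambda$ is then continuous and positive definite for $\lambda\in[0,1]$.

\subsection{Broken test functions}\label{sec:cut}

Let $K:=\lceil\log_2n\rceil$ and choose a \emph{shift} $a\in\{0,\dots,2^K-1\}$. The \emph{cut points of level $k$} are the points $jh$ with $0<j<n$ and $2^k\mid j+a$. They divide $(0,T)$ into the \emph{blocks of level $k$}. The blocks of level $0$ are the cells, each higher block consists of one or two blocks of the previous level, and $(0,T)$ is the only block of level $K+1$.

Set $R:=8c_0/\delta$, and let $k_i$ be the least integer with $\lambda_i2^{k_i}h\ge R$. Define $V_i\supseteq V$ like $V$, but allow jumps at the cut points of level $k_i$. This space carries the norm $\|\cdot\|_{\lambda_i}$, with piecewise derivatives. For scalar $g$ and a subspace $W\subseteq V_i$, put
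\[
|g|_W:=\sup\Big\{\int g\varphi\colon\varphi\in W,\ \|\varphi\|_{\lambda_i}\le1\Big\}.
\]
Note that $|g|_W^2$ is additive over orthogonal sums of subspaces. Our substitute for $\|L_hg\|^2$ is $q^a(g):=\sum_i|b_i^\top g|_{V_i}^2$.

\begin{lemma}\label{lem:shift}
For every $g$, we have $q^a(g)\ge\|L_hg\|^2$ for all shifts $a$, and $q^a(g)\le(1+\frac\delta2)\|L_hg\|^2$ for at least one shift.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:var} and $V\subseteq V_i$. For the second, it suffices to bound the average over all shifts, mode by mode. Write $\lambda=\lambda_i$, and write $g$ for $b_i^\top g$. Let $p\in V$ solve $-p''+\lambda^2p=g$, so that $\|p\|_\lambda=|g|_V$. If $\varphi\in V_i$ is orthogonal to $V$, piecewise integration by parts gives
\[
\int g\varphi=\sum_tp'(t)\big(\varphi(t+)-\varphi(t-)\big),
\]
where $t$ runs over the cut points of level $k_i$.

Extend $\varphi$ by zero beyond $T$. If $I_\pm$ are the intervals of length $1/\lambda$ adjacent to $t$, then
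\[
\varphi(t\pm)^2\le\int_{I_\pm}\big(\lambda\varphi^2+2|\varphi\varphi'|\big)\le\frac2\lambda\int_{I_\pm}(\varphi'^2+\lambda^2\varphi^2).
\]
All these intervals are disjoint because $R\ge2$. The squared jumps therefore sum to at most $4\lambda^{-1}\|\varphi\|_\lambda^2$, and
\[
|g|_{V_i}^2\le|g|_V^2+\frac4\lambda\sum_tp'(t)^2.
\]
On each cell, $g$ is constant and hence $p'$ is $\lambda$-harmonic. By \eqref{eq:inv}, the sum of $p'(t)^2$ over all interior grid points is at most $c_0h^{-1}|g|_V^2$. Each of these points is a cut point for at most a fraction $2^{-k_i}$ of the shifts. So the average excess is at most $4c_0R^{-1}|g|_V^2=\frac\delta2|g|_V^2$.
\end{proof}

Now fix a shift and a level $k$. Call mode $i$ \emph{fast} if $k_i\le k$ and \emph{slow} otherwise. For a fast mode, $V_i$ is the orthogonal sum of its restrictions to the blocks $B$ of level $k$, with the first block extended to $-\infty$. For a slow mode, we have $\lambda_i|B|<R$ and an orthogonal decomposition
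\[
V_i=\bigoplus_BH_0^1(B)\oplus W_i,
\]
where the elements of $W_i$ are $\lambda_i$-harmonic on each $B$. Collecting the terms that belong to single blocks, we obtain
\begin{equation}\label{eq:split}
q^a(g)=\sum_Bq_B(g)+\Phi(g)^2,\qquad\Phi(g)^2:=\sum_{i\text{ slow}}|b_i^\top g|_{W_i}^2.
\end{equation}
Here $\Phi$ is a seminorm. The form $q_B$ depends only on $g|_B$ and satisfies
\begin{equation}\label{eq:qB}
q_B(g)\ge\sum_{i\text{ slow}}|b_i^\top g|_{H_0^1(B)}^2.
\end{equation}
Its coefficients are integrals of the explicit Green's functions of $-\partial_t^2+\lambda_i^2$ on intervals, so it can be evaluated in polynomial time.

\subsection{Signatures}\label{sec:sig}

We next show that little information about each block determines the coupling term $\Phi$ up to a small relative error. Put
\[
\tau:=\frac{\delta}{4(K+1)},\qquad\eta:=\frac{\tau}{\sqrt{18m}\,R}.
\]

\begin{lemma}\label{lem:hp}
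For each block $B$, there is an explicit subspace $\Pi_B\subset L^2(B)$ of dimension $\nu=O(\log^2(R/\eta))$ such that $\operatorname{dist}(\phi,\Pi_B)\le\eta\|\phi\|$ whenever $\phi$ is $\lambda$-harmonic on $B$ and $\lambda|B|\le R$.
\end{lemma}
\begin{proof}
Scale to $B=(0,1)$. Let $\Pi_B$ consist of the piecewise polynomials of degree less than $p$ with breakpoints $2^{-j}$ and $1-2^{-j}$ for $1\le j\le\lceil\log_2R\rceil$, where $p$ is even. Then $\phi^{(p)}=\lambda^p\phi$. On a piece of length $2\varrho$, the Taylor polynomial at the midpoint thus has error at most $(\lambda\varrho)^p/p!$ times the maximum of $|\phi|$ on that piece.

On the two outer pieces, $\lambda\varrho\le\frac12$. Every other piece has distance at least $2\varrho$ from $\{0,1\}$. The maximum principle gives $|\phi(t)|\le(e^{-\lambda t}+e^{-\lambda(1-t)})\|\phi\|_\infty$, and we have $(\lambda\varrho)^p/p!\le2^{-p}e^{2\lambda\varrho}$. So the error is at most $2^{1-p}\|\phi\|_\infty$ on all pieces. Since $\|\phi\|_\infty\le\sqrt{c_0R}\,\|\phi\|$ by \eqref{eq:inv}, some $p=O(\log(R/\eta))$ suffices.
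\end{proof}

Let $g\colon B\to\{-1,0,1\}^m$ be a step function. Let $G$ be its primitive vanishing at the left end of $B$, and let $G^\circ$ be $G$ minus its mean. Using the pseudoinverse, define
\[
C:=\int_BG^\circ G^{\circ\top},\qquad X:=(C^{1/2})^\dagger G^\circ.
\]
Then $G^\circ=C^{1/2}X$. Moreover, $\|X_l\|\le1$ for all $l$, since $\int_BXX^\top$ is an orthogonal projection. The \emph{signature} of $g$ on $B$ consists of
\begin{itemize}
\item[--] the exact values of $\int_Bg$, $\int_BG$, and $\int_BGG^\top$, and
\item[--] the inner products of $X_1,\dots,X_m$ with a fixed orthonormal basis of $\Pi_B$, rounded down to multiples of $\eta/\sqrt\nu$.
\end{itemize}
The exact entries are integer multiples of $h$, $h^2/2$, and $h^3/6$, with factors of size $O(n^3)$. As $R/\eta=O(\delta^{-3}\log n)$, the number of signatures on $B$ is at most
\begin{equation}\label{eq:count}
n^{O(1)}\big(2\sqrt\nu/\eta+2\big)^{m\nu}\le n^{O(1)}\exp\big(O(\log^3(1/\delta))\big).
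\end{equation}
Here the factor $\exp(O((\log\log n)^3))$ has been absorbed into $n^{O(1)}$.

\begin{lemma}\label{lem:sig}
If $g$ and $\tilde g$ have the same signature on every block of level $k$, then $\Phi(g-\tilde g)^2\le\tau^2\sum_Bq_B(g)$.
\end{lemma}
\begin{proof}
Fix a slow mode $i$, a function $\varphi\in W_i$, and a block $B$. The exact parts of the signatures agree. Hence $G-\tilde G$ vanishes at both ends of $B$ and equals $C^{1/2}(X-\tilde X)$.

The function $X_l-\tilde X_l$ has norm at most $2$, and its projection to $\Pi_B$ has norm at most $\eta$. Since $\varphi'$ is $\lambda_i$-harmonic on $B$, Lemma~\ref{lem:hp} yields $|\int_B(X_l-\tilde X_l)\varphi'|\le3\eta\|\varphi'\|_{L^2(B)}$. Integrating by parts and using $|C^{1/2}b_i|=\|b_i^\top G^\circ\|_{L^2(B)}$, we get
\[
\Big|\int_Bb_i^\top(g-\tilde g)\,\varphi\Big|\le3\eta\sqrt m\,\|b_i^\top G^\circ\|_{L^2(B)}\,\|\varphi'\|_{L^2(B)}.
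\]
Now let $\xi\in H_0^1(B)$ have derivative $-b_i^\top G^\circ$. Then $\int_Bb_i^\top g\,\xi=\|\xi'\|^2$ and $\|\xi\|_{\lambda_i}^2\le(1+R^2)\|\xi'\|^2$. Therefore
\[
\|b_i^\top G^\circ\|_{L^2(B)}^2\le2R^2\,|b_i^\top g|_{H_0^1(B)}^2.
\]
The Cauchy--Schwarz inequality over the blocks gives
\[
|b_i^\top(g-\tilde g)|_{W_i}^2\le18mR^2\eta^2\sum_B|b_i^\top g|_{H_0^1(B)}^2.
\]
It remains to sum over the slow modes and to apply \eqref{eq:qB}.
\end{proof}

\section{Dynamic programming}\label{sec:dp}

For binary $u$, let $f_h(u):=\frac12\|L_hu+S(0)-\yd\|^2+\alpha mT/8$. The algorithm repeats the following improvement step.

\begin{lemma}\label{lem:step}
Given $u\in D_n$, one can compute in time $\exp(O(\log^3(1/\delta)))\operatorname{poly}(n,\kappa)$ a control $u^+\in D_n$ with
\[
f_h(u^+)\le f_h(v)+\delta\|L_h(v-u)\|^2\qquad\forall v\in D_n.
\]
\end{lemma}
\begin{proof}
Write $f_h(u+g)-f_h(u)=\ell(g)+\frac12\|L_hg\|^2$ with $\ell$ linear. Put $\ell_B(g):=\ell(g\chi_B)$ and $\theta_k:=\frac12(1+\tau)^{2(K+1-k)}$. To a path of the network over a block $B$, with labels $v$, we associate the function $g=v-u$ on $B$.

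For each shift, we build a list of paths for every block. The list of a cell contains all its arcs. For a block $B$ of level $k\ge1$, we form all paths obtained by concatenating listed paths of its subblocks. Among those with the same end vertices and the same signature, we keep one that minimizes $\ell_B+\theta_kq_B$. Finally, $u^+$ minimizes $f_h$ over the lists of level $K+1$ of all shifts. The running time follows from \eqref{eq:count}.

Fix $v\in D_n$, put $g_0:=v-u$, and take a shift with $q^a(g_0)\le(1+\frac\delta2)\|L_hg_0\|^2$. Starting from a path for $v$, we construct $g_1,\dots,g_{K+1}$. Suppose that the path of $u+g_{k-1}$ is composed of listed paths of level $k-1$. On every block of level $k$, replace it by the representative that was kept. End vertices are preserved, so the result is a path and defines $u+g_k\in D_n$.

Use \eqref{eq:split} at level $k$ and abbreviate $x:=\sum_Bq_B(g_{k-1})$. The choice of the representatives and Lemma~\ref{lem:sig} imply
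\begin{align*}
\ell(g_k)+\theta_kq^a(g_k)&\le\ell(g_{k-1})+\theta_kx+\theta_k\big(\Phi(g_{k-1})+\tau\sqrt x\big)^2\\
&\le\ell(g_{k-1})+\theta_k(1+\tau)^2q^a(g_{k-1})\\
&=\ell(g_{k-1})+\theta_{k-1}q^a(g_{k-1}).
\end{align*}
We have $\theta_{K+1}=\frac12$ and $\theta_0(1+\frac\delta2)\le\frac12e^\delta\le\frac12+\delta$. With Lemma~\ref{lem:shift}, we conclude that
\[
f_h(u^+)-f_h(u)\le\ell(g_{K+1})+\tfrac12q^a(g_{K+1})\le\ell(g_0)+(\tfrac12+\delta)\|L_hg_0\|^2,
\]
which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start with any $u\in D_n$, and replace $u$ by $u^+$ as long as $f_h(u^+)<f_h(u)-\varepsilon/2$. By \eqref{eq:young}, the tracking term is at most $2\kappa^4$, so this happens at most $4\kappa^4/\varepsilon$ times. The final control belongs to $D_n\subseteq D$ and satisfies
\[
f_h(u)\le f_h(v_n)+\delta\|L(v_n-u)\|^2+\varepsilon/2\qquad\forall v_n\in D_n.
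\]
Again by \eqref{eq:young}, all binary controls $w$ satisfy $\|Lw\|\le\kappa T$ and $\|(L-L_h)w\|\le\kappa\sqrt{hT}$. Moreover, each $v\in D$ has a neighbor $v_n\in D_n$ with $\|L(v-v_n)\|\le\kappa\omega/n$. Replacing $f_h$ by $f$ and $v_n$ by $v$ therefore causes an error of at most $\operatorname{poly}(\kappa)(n^{-1/2}+\omega/n)$. This is below $\varepsilon/2$ for some $n=\operatorname{poly}(\omega,\kappa,1/\varepsilon)$, which proves \eqref{eq:prox}.
\end{proof}

\section{Local and global optimality}\label{sec:local}

The improvement step of Lemma~\ref{lem:step} may change all switching points at once. We now ask what can be achieved by changing only a few. From here on, $m=1$ and $\psi=\psi_1$.

For a binary control $u$ of bounded variation, let $\Sigma(u)\subset(0,T)$ be its set of switching points. Let $\rho(u,v)$ be the size of the symmetric difference of $\Sigma(u)$ and $\Sigma(v)$. We call $u\in D(\sigma)$ \emph{$r$-optimal} if $f(u)\le f(w)$ for all $w\in D(\sigma)$ with $\rho(u,w)\le r$. Testing this involves only $r$ unknown switching points, however large $\sigma$ is.

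The key is the following substitute for convexity.

\begin{theorem}\label{thm:mid}
Let $u,v$ be binary controls with $\rho(u,v)\le N$, where $N\ge1$, and set $c(N):=5+4\log_2N$. For every $\varepsilon>0$, there is a binary control $w$ with
\begin{align*}
f(w)&\le\tfrac12\big(f(u)+f(v)\big)+\varepsilon,\\
|\Sigma(w)|&\le\tfrac12\big(|\Sigma(u)|+|\Sigma(v)|\big)+c(N),\\
\rho(u,w)&\le\tfrac12\rho(u,v)+c(N).
\end{align*}
\end{theorem}
\begin{proof}
We represent $v-u$ by a flow in a planar network and decompose this flow into non-crossing paths. The control $w$ arises from selecting a suitable subset of the paths. The details are given in Appendix~\ref{app}.
\end{proof}

In particular, the optimal value is convex in the budget up to a logarithmic shift.

\begin{corollary}
For $\sigma_1,\sigma_2\in\N$, the function $f^*(\sigma):=\min_{D(\sigma)}f$ satisfies
\[
f^*\big(\tfrac{\sigma_1+\sigma_2}2+c(\sigma_1+\sigma_2)\big)\le\tfrac12\big(f^*(\sigma_1)+f^*(\sigma_2)\big).
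\]
\end{corollary}

\begin{theorem}\label{thm:local}
Let $r\in\N$ satisfy $\gamma:=32\log_2(10r)/r<1$. Then every $r$-optimal control $u\in D(\sigma)$ satisfies
\[
f^*(\sigma)\le f(u)\le f^*\big((1-\gamma)\sigma\big).
\]
\end{theorem}
\begin{proof}
Suppose that $f(v)<f(u)$ for some $v\in D((1-\gamma)\sigma)$. Let $k\ge0$ be the least integer with $2\sigma/2^k\le r$. If $k=0$, then $\rho(u,v)\le r$, a contradiction. Otherwise $\sigma/2^k>r/4$. Put $a_j:=26+8\log_2r+8(k-j)$. Then $a_k\le\gamma r/4$, and thus
\begin{equation}\label{eq:aj}
a_j\le2^{k-j}a_k\le\gamma\sigma/2^j\qquad\text{for }0\le j\le k.
\end{equation}
We construct binary controls $v_0,\dots,v_k$ with
\[
f(v_j)<f(u),\qquad|\Sigma(v_j)|\le\sigma-\frac{\gamma\sigma}{2^j}+a_j,\qquad\rho(u,v_j)\le\frac{(2-\gamma)\sigma}{2^j}+a_j.
\]
Take $v_0:=v$. Given $v_j$, inequality \eqref{eq:aj} shows that $\rho(u,v_j)\le2\sigma/2^j\le2^{k-j}r$. Since $a_j/2+c(2^{k-j}r)=a_{j+1}$, Theorem~\ref{thm:mid} with a sufficiently small $\varepsilon$ yields $v_{j+1}$. By \eqref{eq:aj}, we finally have $v_k\in D(\sigma)$ and $\rho(u,v_k)\le r$. This contradicts $r$-optimality.
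\end{proof}

Thus a local optimum provides a dual bound for a slightly smaller budget, with a loss independent of all problem data. The next example shows that $\gamma$ cannot be replaced by $1/(4r+1)$, for any $\psi\ne0$ and arbitrarily large $\sigma$.

\begin{example}
Let $q\in\N$, $k=4r$, and $\sigma=2q(k+1)$. We first work on a stretched time axis. Let $u$ be the indicator function of the intervals $[3l,3l+1)$ for $1\le l\le q(k+1)$. Let $v$ be that of the intervals $[3l,3l+1+\frac1k)$ for the next $qk$ values of $l$. Then $\int u=\int v$ and $|\Sigma(v)|=(1-\frac1{4r+1})\sigma$.

Let $P$ be a sum of smooth bumps of radius $1/(2k\sigma)$. Their extreme values are $-1$ at the switch-on points of $u$ and $v$, $1$ at the switch-off points of $u$, and $1+\frac3k$ at those of $v$. The functional $\Gamma(w):=\int P'w$ collects $P(t)$ at each switch-off point and $-P(t)$ at each switch-on point. Hence $\Gamma(u)=\sigma$ and $\Gamma(v)=\sigma+q$.

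Consider $w$ with at most $\sigma$ switchings and $\rho(u,w)\le r$. It has $j\le r$ switch-off points in the high bumps, so $\Gamma(w)\le\sigma+\frac34$. Suppose that $\Gamma(w)>\sigma$. Then $j\ge1$, and $w$ has exactly $\sigma$ switchings, each contributing a positive amount. If $w$ starts with $0$, then $\int w$ lies within $\frac1{2k}$ of $\mathbb Z+\frac jk$, and so $|\int(w-u)|\ge\frac1{2k}$. If $w$ starts with $1$, it equals $1$ after the last bump.

Now compress time by a small factor $\vartheta$, keeping the notation. Let $H(t):=e^{t\Delta}\psi$. Since translations are continuous in $L^2$, we have $Lg=(\int g)H+o(\vartheta)$ uniformly for $|g|\le1$ supported in $[0,O(\vartheta)]$. Put $\beta:=\vartheta^2\|H\|^2/(18k^2)$. For small $\vartheta$, it follows that $\frac12\|L(v-u)\|^2<\beta$, whereas $\frac12\|L(w-u)\|^2\ge\beta$ for all $w$ as above with $\Gamma(w)>\sigma$. For those starting with $1$, we use that $w-u\to1$ in $L^1(0,T)$.

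Choose a mode with $b_i\ne0$, and set $p:=\beta\frac{d}{dt}P(t/\vartheta)$ and $\yd:=Su+(\lambda_ip-p')e_i/b_i$. By \eqref{eq:adj}, all binary $w$ satisfy
\[
f(w)-f(u)=\tfrac12\|L(w-u)\|^2-\beta\,(\Gamma(w)-\sigma).
\]
So $u$ is $r$-optimal, but $f(v)<f(u)$.\qed
\end{example}

\appendix
\section{Planar structure of the tracking term}\label{app}

\subsection{Ladder representation}

\begin{lemma}\label{lem:ladder}
Let $\psi\ne0$ be a finite combination of eigenfunctions. Then there are $M\in\N$ and $c_i,\mu_i>0$ such that, for every $g\in L^2(0,T)$ with primitive $w_0:=G$, the value $\|Lg\|^2$ is the minimum of
\[
E(w):=\sum_{i=1}^M\int_{-\infty}^T\big(c_i(w_{i-1}-w_i)^2+\mu_i(w_i')^2\big)
\]
over $w_1,\dots,w_M\in H^1(-\infty,T)$. In particular, $\|Lg\|^2\le c_1\|G\|^2$.
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the smallest $\Delta$-invariant subspace containing $\psi$. Put $M:=\dim\mathcal K$ and $\Lambda:=-\Delta|_{\mathcal K}$. Applying Lemma~\ref{lem:var} in an eigenbasis of $\Lambda$ gives
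\[
\|Lg\|^2=\min_{z\in H^1(-\infty,T;\mathcal K)}\int_{-\infty}^T\big(\|G\psi-\Lambda z\|^2+\|z'\|^2\big).
\]
The eigenvalues of $\Lambda$ are positive and simple, so $\psi$ and $\Lambda\psi$ are cyclic for $\Lambda^2$. Orthonormalize $\psi,\Lambda^2\psi,\dots$ to a basis $p_1,\dots,p_M$, and $\Lambda\psi,\Lambda^3\psi,\dots$ to a basis $q_1,\dots,q_M$. Then $\Lambda p_j\in\operatorname{span}(q_1,\dots,q_j)$ and $\Lambda q_i\in\operatorname{span}(p_1,\dots,p_{i+1})$, where $p_{M+1}:=0$. By symmetry of $\Lambda$,
\[
\Lambda q_i=a_ip_i-a_i'p_{i+1},\qquad\psi=a_0'p_1.
\]
All $a_i$ are nonzero because $\Lambda$ is invertible. Also $a_i'\ne0$ for $i<M$, since otherwise $\operatorname{span}(p_1,\dots,p_i)$ would be invariant under $\Lambda^2$.

Put $s_0:=1$ and $s_i:=a_{i-1}'s_{i-1}/a_i$, and write $z=\sum_is_iw_iq_i$. Then $G\psi-\Lambda z=\sum_ia_is_i(w_{i-1}-w_i)p_i$. The claim follows with $c_i=a_i^2s_i^2$ and $\mu_i=s_i^2$.
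\end{proof}

\subsection{Non-crossing flows}

A \emph{matching} is a finite family of disjoint pairs of real numbers. It is \emph{non-crossing} if no two of its pairs interlace. A set is \emph{saturated} if it contains both points or no point of each pair.

\begin{lemma}\label{lem:match}
Let $|g|\le1$, $b\ge0$, $\varepsilon>0$, and let $Z\subset\R$ be finite. There is a non-crossing matching avoiding $Z$ such that every saturated union of intervals $A\subseteq\R$ with at most $b$ boundary points satisfies
\[
\|L(g\chi_A)\|^2+\|L(g\chi_{\R\setminus A})\|^2\le\|Lg\|^2+\varepsilon.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:young}, truncating the expansion of $\psi$ changes the three terms arbitrarily little, uniformly in $A$. The case $\psi=0$ is trivial, so we may apply Lemma~\ref{lem:ladder}. Choose smooth $w_1,\dots,w_M$ with $E(w)\le\|Lg\|^2+\varepsilon/2$ that vanish to the left of some negative multiple $t_0$ of $T$.

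Take a uniform grid $t_0<\dots<t_n=T$ of width $h\le1$ that contains $0$. For an array $W=(W_{ij})$ with $0\le i\le M$, $0\le j\le n$, and $W_{i0}=0$, define
\[
E_h(W):=h^4\sum_{i,j\ge1}\Big(c_ih\,(W_{i-1,j}-W_{ij})^2+\frac{\mu_i}h(W_{ij}-W_{i,j-1})^2\Big).
\]
The trapezoidal rule overestimates the integral of a convex function. Hence the piecewise linear interpolant of $h^2W$ has energy at most $E_h(W)$. We now let $W_{ij}$ be an integer nearest to $w_i(t_j)/h^2$. Then $E_h(W)\to E(w)$ as $h\to0$.

Consider the grid graph with vertices $(i,j)$, $1\le i\le M$, $1\le j\le n$. Add one vertex $\infty$ that stands for all $(M+1,j)$ and $(i,n+1)$. From $(i,j)$, send the flow $W_{i-1,j}-W_{ij}$ to $(i,j+1)$ and the flow $W_{ij}-W_{i,j-1}$ to $(i+1,j)$. This flow is conserved in all rows $i\ge2$. It has supply $W_{0j}-W_{0,j-1}$ at $(1,j)$ and supply $-W_{0n}$ at $\infty$. Conversely, every flow conserved in the rows $i\ge2$ comes from an array, obtained by summing the supplies and the flows between consecutive rows. Note that $E_h$ is a positively weighted sum of the squared edge flows.

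Represent each unit of supply or demand by a \emph{terminal}. Terminals are distinct real numbers outside $Z$, chosen in $(t_{j-1},t_j)$ for the vertex $(1,j)$ and in $(T,\infty)$ for the vertex $\infty$. Attach them as pendant vertices. The resulting graph is planar, and the terminals lie on its outer face in their natural cyclic order.

By flow decomposition, the supply terminals can be matched to the demand terminals by walks that follow the direction of the flow and together do not exceed it on any edge. Place each terminal $t$ at $(t,t^2)\in\R^2$, and choose the walks such that the total Euclidean distance between matched terminals is minimal. If two pairs interlace, their walks share a vertex by planarity. Exchanging the tails then replaces the diagonals of a convex quadrilateral by two opposite sides, which contradicts minimality. So the matching is non-crossing.

Let $A$ be saturated. The walks with ends in $A$ form a flow with array $W^A$, and the remaining walks form one with array $W^{\R\setminus A}$. On each edge, both flows have the direction of the original flow, and their sum does not exceed it. Hence
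\begin{equation}\label{eq:super}
E_h(W^A)+E_h(W^{\R\setminus A})\le E_h(W).
\end{equation}
For any interval $I\subseteq(-\infty,T]$, the signed number of terminals in $I$, multiplied by $h^2$, differs from $\int_Ig$ by at most $4h$. The interpolant of the row $h^2W^A_{0,\cdot}$ thus differs from the primitive of $g\chi_A$ by $O((b+1)h)$, and both vanish for $t\le0$. The two assertions of Lemma~\ref{lem:ladder} give
\[
\|L(g\chi_A)\|\le E_h(W^A)^{1/2}+O((b+1)h),
\]
uniformly in $A$, and likewise for the complement. For small $h$, the claim follows from \eqref{eq:super}.
\end{proof}

\subsection{Balanced splitting}

\begin{lemma}\label{lem:half}
Let $Z_1,Z_2\subset\R$ be disjoint sets of even size with $N\ge2$ points in total. Given a non-crossing matching avoiding them, there is a saturated union of intervals with at most $4+4\log_2N$ boundary points that contains exactly half of $Z_1$ and half of $Z_2$. Its boundary can be chosen to avoid any given finite set.
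\end{lemma}
\begin{proof}
Call the points of $Z_1\cup Z_2$ \emph{marks}, and call marks and matched points \emph{letters}. A \emph{segment} is a saturated set of consecutive letters. We claim that a segment with $k\ge1$ marks has subsets $C_1\subset\dots\subset C_k$ such that $C_j$ contains exactly $j$ marks and is a union of at most $1+\log_2k$ segments.

We use induction on the number of letters. If the first letter is a mark, take the sets for the remaining letters, followed by the whole segment. Otherwise, remove the first letter and its partner. Since the matching is non-crossing, this leaves two possibly empty segments $I'$ and $I''$, where we may assume that $I''$ has at most $k/2$ marks. Take the sets for $I'$, followed by the unions of $I'$ with the sets for $I''$, if any. This proves the claim.

Apply it to the set of all letters and put $C_0:=\emptyset$. The sets $C_{j+N/2}\setminus C_j$ for $0\le j\le N/2$ are saturated and contain $N/2$ marks each. Their number of marks from $Z_1$ changes by at most one in each step, and its first and last values add up to $|Z_1|$. So one of these sets bisects both $Z_1$ and $Z_2$. Finally, replace each segment in $C_j$ and $C_{j+N/2}$ by an interval that contains exactly its letters and whose endpoints avoid the given finite set.
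\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mid}]
Put $g:=v-u$, $Z_1:=\Sigma(u)\setminus\Sigma(v)$, $Z_2:=\Sigma(v)\setminus\Sigma(u)$, and $b:=c(N)-1$. Take the matching of Lemma~\ref{lem:match} for $Z=Z_1\cup Z_2$. Omit one point from each $Z_j$ of odd size and apply Lemma~\ref{lem:half}, or take $A=\emptyset$ if no point remains. We obtain a saturated set $A$ with at most $b$ boundary points, none of them in $\Sigma(u)\cup\Sigma(v)$. Both $A$ and its complement contain $|Z_j|/2$ points of $Z_j$, up to an error of at most $\frac12$.

The controls $w_1:=u+g\chi_A$ and $w_2:=u+g\chi_{\R\setminus A}$ are binary, and
\[
f(w_1)+f(w_2)-f(u)-f(v)=\tfrac12\big(\|L(g\chi_A)\|^2+\|L(g\chi_{\R\setminus A})\|^2-\|Lg\|^2\big)\le\varepsilon.
\]
So the better one satisfies the first inequality. The set $\Sigma(w_1)$ arises from $\Sigma(u)$ by deleting $A\cap Z_1$ and inserting $A\cap Z_2$ together with at most $b$ boundary points. The same holds for $w_2$ and the complement of $A$. Since $|Z_2|-|Z_1|=|\Sigma(v)|-|\Sigma(u)|$ and $|Z_1|+|Z_2|=\rho(u,v)$, the other two inequalities follow.
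\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Aro} S.~Arora, \emph{Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems}, J. ACM, 45 (1998).
\bibitem{BHH} P.~Bock de Barillas, F.~M. Hante, and M.~Hinterm\"uller, \emph{Exact relaxation in optimal switching control for the heat equation}, ESAIM Control Optim. Calc. Var., 32 (2026), art.~39.
\bibitem{Buc} C.~Buchheim, \emph{Extended formulations for binary optimal control problems}, Math. Program., 213 (2025).
\bibitem{I} C.~Buchheim, A.~Gr\"utering, and C.~Meyer, \emph{Parabolic optimal control problems with combinatorial switching constraints, Part I: Convex relaxations}, arXiv:2203.07121.
\bibitem{II} C.~Buchheim, A.~Gr\"utering, and C.~Meyer, \emph{Part II: Outer approximation algorithm}, arXiv:2204.07008.
\bibitem{III} C.~Buchheim, A.~Gr\"utering, and C.~Meyer, \emph{Part III: Branch-and-bound algorithm}, arXiv:2401.10018.
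\bibitem{CKM} V.~Cohen-Addad, P.~N. Klein, and C.~Mathieu, \emph{Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics}, SIAM J. Comput., 48 (2019).
\bibitem{EWA} M.~Egerstedt, Y.~Wardi, and H.~Axelsson, \emph{Transition-time optimization for switched-mode dynamical systems}, IEEE Trans. Automat. Control, 51 (2006).
\bibitem{GK} G.~Golub and W.~Kahan, \emph{Calculating the singular values and pseudo-inverse of a matrix}, J. SIAM Ser. B Numer. Anal., 2 (1965).
\bibitem{HS} F.~M. Hante and S.~Sager, \emph{Relaxation methods for mixed-integer optimal control of partial differential equations}, Comput. Optim. Appl., 55 (2013).
\bibitem{HM} D.~S. Hochbaum and W.~Maass, \emph{Approximation schemes for covering and packing problems in image processing and VLSI}, J. ACM, 32 (1985).
\bibitem{IK} O.~H. Ibarra and C.~E. Kim, \emph{Fast approximation algorithms for the knapsack and sum of subset problems}, J. ACM, 22 (1975).
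\bibitem{KM} M.~Kwa\'snicki and J.~Mucha, \emph{Extension technique for complete Bernstein functions of the Laplace operator}, J. Evol. Equ., 18 (2018).
\bibitem{LM} S.~Leyffer and P.~Manns, \emph{Sequential linear integer programming for integer optimal control with total variation regularization}, ESAIM Control Optim. Calc. Var., 28 (2022).
\bibitem{MR} N.~H. Mustafa and S.~Ray, \emph{Improved results on geometric hitting set problems}, Discrete Comput. Geom., 44 (2010).
\bibitem{SBD} S.~Sager, H.~G. Bock, and M.~Diehl, \emph{The integer approximation error in mixed-integer optimal control}, Math. Program., 133 (2012).
\bibitem{SZ} S.~Sager and C.~Zeile, \emph{On mixed-integer optimal control with constrained total variation of the integer control}, Comput. Optim. Appl., 78 (2021).
\bibitem{SS} D.~Sch\"otzau and C.~Schwab, \emph{Time discretization of parabolic problems by the $hp$-version of the discontinuous Galerkin finite element method}, SIAM J. Numer. Anal., 38 (2000).
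\end{thebibliography}
\end{document}
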